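\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sharp conditions for computing zeros of monotone maps]{Sharp parameter conditions for computing zeros of monotone maps in Lebesgue spaces, with applications to integral equations and optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Monotone operators, strong convergence, $L_p$ spaces, iterative regularization, Hammerstein integral equations, convex optimization}
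\subjclass[2020]{47H05, 47J25}

\begin{abstract}
Let $E=L_p(0,1)$, $1<p<\infty$, and consider the algorithm
$x_{n+1}=J^{-1}(Jx_n-\alpha_nAx_n-\alpha_n\theta_nJx_n)$ with $\{\theta_n\}$ nonincreasing. We give a necessary and sufficient condition on $\{\alpha_n\}$ and $\{\theta_n\}$ for its bounded orbits to converge strongly to the zero of least norm, for every bounded maximal monotone map $A:E\to E^*$ with a zero. For H\"older continuous maps we find the sharp exponent in the coupling of the two sequences. In particular, if $\alpha_n=(n+1)^{-a}$ and $\theta_n=(n+1)^{-b}$ with $a,b>0$, the exact range for Lipschitz maps is $a+b\le1$ together with $b<a$ for $p\le4$, and $b<2a/(p-2)$ for $p>4$. A simple restart rule gives convergence from every initial point. We apply the results to Hammerstein equations and convex optimization, and close with the examples that prove sharpness.
\end{abstract}

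\maketitle

\section{Introduction}

Let $E$ be a smooth, uniformly convex real Banach space, and let $J:E\to E^*$ be its normalized duality map, so that $\ip{x}{Jx}=\|x\|^2=\|Jx\|^2$. A map $A:E\to E^*$ is \emph{monotone} if
\[
\ip{x-y}{Ax-Ay}\ge0\qquad(x,y\in E).
\]
It is \emph{maximal monotone} if, in addition, its graph has no proper monotone extension in $E\times E^*$. It is \emph{bounded} if it is bounded on bounded sets. Convex minimization problems and Hammerstein integral equations both lead to the equation $Ax=0$ for such maps (see \cite{PS}).

An explicit method for this equation, with one evaluation of $A$ per step, is
\begin{equation}\label{alg}
x_{n+1}=J^{-1}(Jx_n-\alpha_nAx_n-\alpha_n\theta_nJx_n),\qquad \alpha_n,\theta_n\in(0,1).
\end{equation}
Bruck \cite{Br74} called $\{\alpha_n\}$ and $\{\theta_n\}$ \emph{acceptably paired} if $\theta_n$ decreases to $0$ and there are integers $n(1)<n(2)<\cdots$ such that, with $S_i=\sum_{j=n(i)}^{n(i+1)}\alpha_j$,
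\begin{equation}\label{ap}
\liminf_{i\to\infty}\theta_{n(i)}S_i>0,\qquad
(\theta_{n(i)}-\theta_{n(i+1)})S_i\to0,\qquad
\sum_{j=n(i)}^{n(i+1)}\alpha_j^2\to0 .
\end{equation}
For \eqref{alg}, his theorem reads as follows.

\begin{theorem}[\cite{Br74}]
Let $A$ be maximal monotone on a Hilbert space with $0\in R(A)$, and let the parameters be acceptably paired. If $\{x_n\}$ and $\{Ax_n\}$ are bounded, then $\{x_n\}$ converges strongly to the zero of $A$ of least norm.
\end{theorem}

K\"ornlein \cite{Ko} made Bruck's proof quantitative. Regularized iterations in Banach spaces are treated in \cite{AR,CI,Ta}. In particular, Chidume and Idu \cite{CI} consider bounded maximal monotone maps on uniformly convex and uniformly smooth spaces, under sufficient conditions that tie the steps and the decrements of $\theta_n$ to moduli of convexity. For Lipschitz maps on a Hilbert space, Chen \cite{Ch} obtains residual rates with parameters tuned to the Lipschitz constant. Our starting point is the following theorem of Bello, Uba, Omojola, Onyido and Udeani.

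\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{B}}]\label{source}
Let $E=L_p$, $1<p\le2$, let $A:E\to E^*$ be bounded and maximal monotone with $0\in R(A)$, and let $x_1\in E$. There is $\gamma=\gamma(A,x_1)>0$ such that, for acceptably paired parameters with $\alpha_n\le\gamma\theta_n$, the sequence \eqref{alg} is bounded and converges strongly to the zero of $A$ of least norm.
\end{theorem}

In \cite{B} the middle condition of \eqref{ap} is printed with a lower limit. We use Bruck's definition, which is the one needed there. The proof in \cite{B} also uses the inequality $\|x\|^2-2\ip{x}{Jy}+\|y\|^2\le\|x-y\|^2$, which is false for $p<2$: take $y=(1,0)$ and $x=(1,t)$ in $\ell_p^2$ with $t$ small. Our argument does not use it, and recovers Theorem \ref{source} (Remark \ref{compare}).

The conditions in these works are sufficient ones. In this paper we determine exactly which parameters work. Let $\{\theta_n\}$ be nonincreasing, and consider the conditions
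\begin{gather}
\theta_n\to0,\qquad \sum_n\alpha_n\theta_n=\infty,\tag{H}\label{H}\\
\lim_{m\to\infty}\ \sup\Big\{\sum_{j=m}^n\alpha_j^{s}:\ n\ge m,\ \sum_{j=m}^n\alpha_j\theta_j\le1\Big\}=0.\tag{C$_s$}\label{C}
\end{gather}
The second holds, for instance, if $\alpha_n^{s-1}/\theta_n\to0$ or $\sum\alpha_n^s<\infty$. We prove the following in $L_p(0,1)$, for every $1<p<\infty$.
\begin{itemize}
\item Bounded orbits converge to the zero of least norm, for all bounded maximal monotone maps with a zero, \emph{if and only if} \eqref{H} and \eqref{C} hold with $s=\min\{2,p/(p-1)\}$ (Theorem \ref{main}). Thus acceptable pairing is not necessary for $p\le2$ and not sufficient for $p>2$.
\item For $\nu$-H\"older maps and nonincreasing steps, the sharp exponent is
\begin{equation}\label{spnu}
s(p,\nu)=\begin{cases}2,&p\le2+2\nu,\\ p/(p-1-\nu),&p>2+2\nu\end{cases}
\end{equation}
(Theorem \ref{holder} and Corollary \ref{power}). So for Lipschitz maps the Hilbert space exponent persists exactly up to $p=4$, although $J^{-1}$ ceases to be Lipschitz as soon as $p>2$. On the line $p=2+2\nu$ we leave a logarithmic gap, which does not affect power-law parameters.
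\item Under these conditions, a restart rule that uses no constant of $A$ gives convergence from every initial point (Corollary \ref{restart}).
\end{itemize}

For the continuous Tikhonov flow in Hilbert space, Cominetti, Peypouquet and Sorin \cite{CPS} showed that slow variation of the regularization parameter can be dispensed with. Their proof rests on the contractivity of the flow, which is not available for \eqref{alg}. We use instead the averaging argument of ergodic convergence theory \cite{Br77}, applied on finite windows.

\section{Preliminaries}

Throughout, $\alpha_n,\theta_n\in(0,1)$ and $\{\theta_n\}$ is nonincreasing. We put $\lambda_n=\alpha_n\theta_n$, and $\lambda(I)=\sum_{j\in I}\lambda_j$ for a finite interval $I$ of integers. The closed ball of radius $R$ about $0$ is $B_R$, and $q=p/(p-1)$.

The map $J$ is a bijection, and $J^{-1}$ is the derivative of $\frac12\|\cdot\|^2$ on $E^*$. The function $D(x,y)=\frac12\|x\|^2-\ip{x}{Jy}+\frac12\|y\|^2$ satisfies
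\begin{gather}
\tfrac12(\|x\|-\|y\|)^2\le D(x,y)\le\tfrac12(\|x\|+\|y\|)^2,\label{Dnorm}\\
D(x,y)\le D(x,y)+D(y,x)=\ip{x-y}{Jx-Jy}.\label{Dsym}
\end{gather}

\begin{definition}
Let $r\ge2$. A smooth, uniformly convex space $E$ is \emph{$r$-convex} if for each $R>0$ there is $c_R>0$ with
\begin{equation}\label{rconv}
D(x,y)\ge c_R\|x-y\|^r\qquad(x,y\in B_R).
\end{equation}
\end{definition}

We write $\beta=1/(r-1)$. By \eqref{Dsym} and \eqref{rconv},
\begin{equation}\label{Jinv}
\|x-y\|\le C_R\|Jx-Jy\|^{\beta}\qquad(x,y\in B_R).
\end{equation}

\begin{lemma}[cf.\ \cite{AR}]
Every space $L_p$, $1<p<\infty$, is $r$-convex with $r=\max\{2,p\}$.
\end{lemma}

\begin{proof}
The modulus of convexity of $L_p$ is at least $c\varepsilon^r$ (see \cite{LT}). For nonzero $x,y$ with normalizations $\hat x,\hat y$, we therefore have $1-\ip{\hat x}{J\hat y}\ge2-\|\hat x+\hat y\|\ge2c\|\hat x-\hat y\|^r$. Now compare
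\[
D(x,y)=\tfrac12(\|x\|-\|y\|)^2+\|x\|\|y\|(1-\ip{\hat x}{J\hat y})
\]
with $\|x-y\|\le\big|\|x\|-\|y\|\big|+\min\{\|x\|,\|y\|\}\|\hat x-\hat y\|$.
\end{proof}

Let $\M_0$ be the class of bounded maximal monotone maps $A:E\to E^*$ that have a zero. For $0<\nu\le1$, let $\M_\nu$ consist of those that are $\nu$-H\"older on bounded sets. Recall that an everywhere defined, single-valued monotone map is maximal if and only if it is norm-to-weak continuous \cite{PS}. For $A\in\M_0$ the set $A^{-1}(0)$ is closed and convex. Its point of least norm, $x^*$, satisfies
\begin{equation}\label{proj}
\ip{z-x^*}{Jx^*}\ge0\qquad(z\in A^{-1}(0)).
\end{equation}

An \emph{orbit} is a sequence $\{x_n\}_{n\ge m}$ satisfying \eqref{alg}, and $m$ is its \emph{starting index}. Orbits may be unbounded. For example, if $Ax=x^3$ on $\mathbb R$, $\alpha_n=1/(n+1)$ and $x_1=3$, then induction gives $x_n^2\ge3(n+1)$ and $|x_{n+1}|\ge2|x_n|$. This explains the form of the next definition.

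\begin{definition}
The parameters \emph{succeed} for $A\in\M_0$ if for every $R\ge\|x^*\|+1$ there is $N$ such that each orbit with starting index $m\ge N$ and $x_m\in B_R$ stays in $B_{4R}$ and converges strongly to $x^*$. They \emph{fail} for $A$ if some bounded orbit with starting index $1$ does not converge strongly to $x^*$.
\end{definition}

If the parameters succeed, then every bounded orbit converges to $x^*$, as one sees by passing to a tail. So success excludes failure.

\begin{definition}
A real sequence $\{c_n\}$ is \emph{negligible} if for every $\varepsilon>0$ there is $N$ such that $\sum_{j\in I}c_j\le\varepsilon(1+\lambda(I))$ for all finite intervals $I\subset[N,\infty)$.
\end{definition}

Summable sequences and sequences that are $o(\lambda_n)$ are negligible. So are sums and positive multiples of negligible sequences. A nonnegative negligible sequence tends to $0$.

\begin{lemma}\label{window}
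The sequence $\{c_n\}$ is negligible if and only if
\[
\limsup_{m\to\infty}\ \sup\Big\{\sum_{j=m}^nc_j:\ n\ge m,\ \lambda([m,n])\le1\Big\}\le0 .
\]
In particular, \eqref{C} says that $\{\alpha_n^s\}$ is negligible.
\end{lemma}

\begin{proof}
Necessity is clear. For sufficiency, cut $I$ from the left into maximal intervals of $\lambda$-mass at most $1$. Two consecutive pieces have total mass greater than $1$, so there are at most $2\lambda(I)+1$ pieces.
\end{proof}

For an orbit we always write
\[
u_n=Jx_n,\qquad d_n=\ip{x_{n+1}-x_n}{u_{n+1}-u_n}\ge0 .
\]
If $x_n,x_{n+1}\in B_R$, then $\|u_{n+1}-u_n\|\le C\alpha_n$. Hence \eqref{Jinv} gives
\begin{equation}\label{crude}
\|x_{n+1}-x_n\|\le C\alpha_n^\beta,\qquad d_n\le C\alpha_n^{1+\beta},
\end{equation}
where $C$ depends only on $E$, $A$ and $R$.

\begin{lemma}
For every orbit of a monotone map $A$ and every $y\in E$,
\begin{equation}\label{basic}
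D(y,x_{n+1})\le D(y,x_n)-\alpha_n\ip{x_n-y}{Ay}-\lambda_n\ip{x_n-y}{u_n}+d_n .
\end{equation}
\end{lemma}

\begin{proof}
Convexity gives $\frac12\|u_{n+1}\|^2-\frac12\|u_n\|^2\le\ip{x_{n+1}}{u_{n+1}-u_n}$. Therefore
\[
D(y,x_{n+1})-D(y,x_n)\le\ip{x_{n+1}-y}{u_{n+1}-u_n}=d_n-\ip{x_n-y}{\alpha_nAx_n+\lambda_nu_n},
\]
and monotonicity finishes the proof.
\end{proof}

\section{Main results}

In this section $E$ is $r$-convex and $A\in\M_0$. We first prove boundedness and convergence under the following property, and then verify it for each class of maps.

\begin{itemize}
\item[(P)] $\alpha_n\to0$, and for all $R,\varepsilon>0$ there is $N$ such that
\[
\sum_{j=m}^nd_j\le\varepsilon\big(1+\lambda([m,n])\big)
\]
whenever $n\ge m\ge N$ and $x_m,\dots,x_{n+1}\in B_R$ satisfy \eqref{alg}.
\end{itemize}

\begin{theorem}\label{bounded}
Assume {\rm(P)}, and let $R\ge\|x^*\|+1$. There is $N$ such that every orbit with starting index $m\ge N$ and $x_m\in B_R$ stays in $B_{4R}$.
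\end{theorem}

\begin{proof}
Take $N$ from (P) for the radius $5R$ and $\varepsilon=\frac12$. Enlarge it so that $\alpha_j(\sup_{B_{4R}}\|A\|+4R)\le R$ for $j\ge N$. Suppose that $x_{n+1}$ is the first term outside $B_{4R}$. Then $x_{n+1}\in B_{5R}$. Let $k\le n$ be the last index with $x_k\in B_R$. We have $\ip{x_k-x^*}{u_k}\ge-R^2$, and
\[
\ip{x_j-x^*}{u_j}\ge\|x_j\|(\|x_j\|-\|x^*\|)\ge1\qquad(k<j\le n).
\]
Sum \eqref{basic} with $y=x^*$ from $k$ to $n$, and use \eqref{Dnorm}:
\[
\tfrac92R^2\le D(x^*,x_{n+1})\le2R^2+R^2-\lambda([k+1,n])+\tfrac12\big(1+\lambda([k,n])\big)\le3R^2+1 .
\]
This is impossible, since $R\ge1$.
\end{proof}

\begin{theorem}\label{conv}
If {\rm(P)} and \eqref{H} hold, then the parameters succeed for $A$.
\end{theorem}

\begin{proof}
By Theorem \ref{bounded}, it suffices to show that a bounded orbit converges to $x^*$. By (P), its sequence $\{d_n\}$ is negligible.

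\emph{Step 1: the sequence $c_n=\lambda_n\ip{x^*-x_n}{Jx^*}$ is negligible.} Suppose not. By Lemma \ref{window}, there are $\varepsilon>0$ and intervals $I_k$, with left endpoints $m_k\to\infty$, such that $\lambda(I_k)\le1$ and $\sum_{j\in I_k}c_j\ge\varepsilon$. Since the orbit is bounded, $\inf_k\lambda(I_k)>0$. Along a subsequence, the averages
\[
z_k=\frac1{\lambda(I_k)}\sum_{j\in I_k}\lambda_jx_j
\]
converge weakly to some $z$, and $\ip{x^*-z}{Jx^*}\ge\varepsilon$.

Fix $y\in E$ and multiply \eqref{basic} by $\theta_j$. Since $\{\theta_j\}$ is nonincreasing and $D\ge0$, we get for $j\in I_k$
\[
\lambda_j\ip{x_j-y}{Ay}\le\theta_jD(y,x_j)-\theta_{j+1}D(y,x_{j+1})+\theta_{m_k}(C\lambda_j+d_j).
\]
Summing over $I_k$ gives $\lambda(I_k)\ip{z_k-y}{Ay}\le C'\theta_{m_k}\to0$. Hence $\ip{z-y}{Ay}\le0$ for all $y$, and $Az=0$ by maximality. This contradicts \eqref{proj}.

\emph{Step 2: $D_n:=D(x^*,x_n)\to0$.} By \eqref{basic} with $y=x^*$ and by \eqref{Dsym},
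\[
D_{n+1}\le(1-\lambda_n)D_n+c_n+d_n .
\]
Let $\varepsilon>0$. Since $\{c_n+d_n\}$ is negligible, there is $N$ with
\[
0\le D_{n+1}\le D_k+\varepsilon+\sum_{j=k}^n\lambda_j(\varepsilon-D_j)\qquad(n\ge k\ge N).
\]
As $\sum\lambda_j=\infty$, some $k_0\ge N$ has $D_{k_0}<2\varepsilon$. Given $n\ge k_0$, let $k\le n$ be the last index with $D_k<2\varepsilon$. Only the term $j=k$ of the sum can be positive, so $D_{n+1}\le4\varepsilon$. Thus $D_n\to0$, and $x_n\to x^*$ by \eqref{rconv}.
\end{proof}

We can now characterize the parameters for the class of maps in Theorem \ref{source}.

\begin{theorem}\label{main}
Let $E=L_p(0,1)$, $1<p<\infty$, and $s=\min\{2,q\}$. Let $\alpha_n,\theta_n\in(0,1)$ with $\{\theta_n\}$ nonincreasing. The following are equivalent.
\begin{itemize}
\item[(i)] Conditions \eqref{H} and \eqref{C} hold.
\item[(ii)] The parameters succeed for every $A\in\M_0$.
\item[(iii)] For every $A\in\M_0$, every bounded sequence $\{x_n\}_{n\ge1}$ satisfying \eqref{alg} converges strongly to the zero of $A$ of least norm.
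\end{itemize}
The implications {\rm(i)}$\Rightarrow${\rm(ii)}$\Rightarrow${\rm(iii)} hold in every $r$-convex space, with $s=r/(r-1)$.
\end{theorem}

\begin{proof}
Here $s=1+\beta$. Under (i), property (P) follows from \eqref{crude} and Lemma \ref{window}, so Theorem \ref{conv} gives (ii). We have already noted that (ii) implies (iii). If (i) is false, then Example \ref{exH} or Example \ref{exC} of Section \ref{sharp} gives $A\in\M_0$ for which the parameters fail.
\end{proof}

For H\"older maps we improve \eqref{crude} on average, by comparing the sum of the $d_j$ with the same sum on coarser and coarser grids. The comparison is in the spirit of Young's estimate for Stieltjes sums \cite{Yo}, but here the sum itself controls the increments of the orbit. For $0<\nu\le1$ and $0<t\le1$, put
\[
\psi(t)=\begin{cases}t^2,&r<2+2\nu,\\ t^2\log^2(e/t),&r=2+2\nu,\\ t^{r/(r-1-\nu)},&r>2+2\nu.\end{cases}
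\]
This function is increasing, $\psi(t)\le4\psi(t/2)$, and $\sum_k2^k\psi(2^{-k})<\infty$.

\begin{lemma}\label{dyadic}
Let $A\in\M_\nu$, $0<\nu\le1$, and let $\{\alpha_n\}$ be nonincreasing. Suppose that $x_m,\dots,x_{n+1}\in B_R$ satisfy \eqref{alg}, and that $\alpha_m\le\alpha:=2^{-k}$ for an integer $k\ge0$. Then
\[
\sum_{j=m}^nd_j\le C\,\psi(\alpha)\,T,\qquad T:=n-m+1+2^k,
\]
where $C$ depends only on $E$, $A$, $\nu$ and $R$.
\end{lemma}

\begin{proof}
For $r=2$ this follows from \eqref{crude}. Let $r>2$, so that $\sigma:=(1+\nu)/r<1$.

Within this proof, set $x_j=x_m$ for $j<m$ and $x_j=x_{n+1}$ for $j>n+1$, and set $\alpha_j=\lambda_j=0$ for $j\notin[m,n]$. Then
\[
z_j:=u_j-u_{j+1}=\alpha_jAx_j+\lambda_ju_j\qquad(j\in\mathbb Z).
\]
Each of the sequences $\{\alpha_j\}$ and $\{\lambda_j\}$ now has total variation at most $2\alpha$.

For $h\in\{1,2,4,\dots,2^k\}$, write $t=h\alpha\le1$ and $\Delta y_j=y_{j+h}-y_j$, and define
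\[
\En(h)=\frac1T\sum_{j\in\mathbb Z}\ip{\Delta x_j}{\Delta u_j}.
\]
We must show that $\En(1)\le C\psi(\alpha)$. The increments $\Delta x_j$ and $\Delta u_j$ vanish for all but at most $T$ indices. Also $\|\Delta u_j\|\le Ct$, and $\|\Delta x_j\|\le Ct^\beta$ by \eqref{Jinv}. Hence $0\le\En(h)\le C$. H\"older's inequality, \eqref{Dsym} and \eqref{rconv} give
\begin{equation}\label{jensen}
\frac1T\sum_j\|\Delta x_j\|^{1+\nu}\le\Big(\frac1T\sum_j\|\Delta x_j\|^r\Big)^{\sigma}\le C\En(h)^\sigma .
\end{equation}

Let $h<2^k$. Apply the identity
\[
2\ip{a}{b}+2\ip{a'}{b'}=\ip{a+a'}{b+b'}+\ip{a'-a}{b'-b}
\]
to $(a,b)=(\Delta x_j,\Delta u_j)$ and $(a',b')=(\Delta x_{j+h},\Delta u_{j+h})$, and sum over $j$. This yields
\begin{equation}\label{double}
4\En(h)=\En(2h)+\frac1T\sum_j\ip{\Delta^2x_j}{\Delta^2u_j},\qquad
\Delta^2u_j=-\sum_{i=0}^{h-1}\Delta z_{j+i}.
\end{equation}
Since $A$ is $\nu$-H\"older on $B_R$,
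\[
\|\Delta z_j\|\le C\alpha\|\Delta x_j\|^\nu+\rho_j,\qquad
\rho_j:=\alpha\|\Delta u_j\|+C|\Delta\alpha_j|+C|\Delta\lambda_j| .
\]
The bounds on the variations, and $\alpha T\ge1$, give $\sum_j\rho_j\le C\alpha tT+Ch\alpha\le C\alpha tT$. For each $i$, H\"older's inequality gives
\[
\sum_j\|\Delta^2x_j\|\,\|\Delta x_{j+i}\|^\nu\le2\sum_j\|\Delta x_j\|^{1+\nu}.
\]
Insert these bounds in \eqref{double}, and use \eqref{jensen} and $\|\Delta^2x_j\|\le Ct^\beta$. We obtain
\begin{equation}\label{rec}
4\En(h)\le\En(2h)+Ct\,\En(h)^\sigma+Ct^{2+\beta}.
\end{equation}

Suppose that $\sigma\ge\frac12$. Put $F(h)=\En(h)/(h\alpha)^2$ and $F^*=\max_hF(h)$. Then
\[
F(h)\le F(2h)+Ct^{2\sigma-1}(F^*)^\sigma+Ct^\beta,\qquad F(2^k)\le C .
\]
Summing over the scales gives $F^*\le C+C(F^*)^\sigma\sum_{i=1}^k2^{-i(2\sigma-1)}$. Thus $F^*\le C$ if $\frac12<\sigma<1$, and $F^*\le C(1+k)^2$ if $\sigma=\frac12$. In both cases $\En(1)\le\alpha^2F^*\le C\psi(\alpha)$.

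Suppose that $\sigma<\frac12$, and put $s=1/(1-\sigma)=r/(r-1-\nu)<2$. Choose $\eta>0$ with $4-\eta>2^s$. By Young's inequality, \eqref{rec} implies
\[
(4-\eta)\En(h)\le\En(2h)+C't^s .
\]
Let $K=\max\{\En(2^k),\,C'/(4-\eta-2^s)\}$. Downward induction on $h$ gives $\En(h)\le K(h\alpha)^s$. The case $h=1$ is the claim.
\end{proof}

\begin{theorem}\label{holder}
Let $0<\nu\le1$.
\begin{itemize}
\item[(a)] Let $E$ be $r$-convex and $\{\alpha_n\}$ nonincreasing. Assume \eqref{H}, and assume that $\{\psi(\alpha_n)\}$ is negligible, as is the case when $\psi(\alpha_n)=o(\alpha_n\theta_n)$. Then the parameters succeed for every $A\in\M_\nu$.
\item[(b)] Let $E=L_p(0,1)$, and let $s=s(p,\nu)$ be given by \eqref{spnu}. If $\alpha_n\to0$, $\alpha_{n+1}/\alpha_n\to1$ and $\liminf\alpha_n^{s-1}/\theta_n>0$, then the parameters fail for some $A\in\M_\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Negligibility gives $\alpha_n\to0$. Split $[m,n]$ into the intervals on which $2^{-k-1}<\alpha_j\le2^{-k}$, and apply Lemma \ref{dyadic} to each nonempty one. For $x_m,\dots,x_{n+1}\in B_R$ we get
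\[
\sum_{j=m}^nd_j\le C\sum_{j=m}^n\psi(\alpha_j)+C\sum_{k:\ 2^{-k-1}<\alpha_m}2^k\psi(2^{-k}).
\]
The last sum tends to $0$ as $m\to\infty$. So (P) holds, and Theorem \ref{conv} applies.

(b) Use Example \ref{exrot} if $p\le2+2\nu$, and Example \ref{exosc} otherwise.
\end{proof}

\begin{corollary}\label{power}
Let $E=L_p(0,1)$, $1<p<\infty$, and $0\le\nu\le1$. Let $\alpha_n=(n+1)^{-a}$ and $\theta_n=(n+1)^{-b}$ with $a,b>0$. If
\[
a+b\le1\qquad\text{and}\qquad b<\big(s(p,\nu)-1\big)a,
\]
then the parameters succeed for every $A\in\M_\nu$. Otherwise they fail for some $A\in\M_\nu$.
\end{corollary}

\begin{proof}
Condition \eqref{H} means $a+b\le1$, and Example \ref{exH} covers the case $a+b>1$. Assume \eqref{H}, and write $s=s(p,\nu)$. If $b<(s-1)a$, then $\alpha_n^s\log^2(e/\alpha_n)=o(\lambda_n)$. Otherwise $\alpha_n^s\ge\lambda_n$, and $\{\alpha_n^s\}$ is not negligible. Apply Theorem \ref{main} if $\nu=0$, and Theorem \ref{holder} if $\nu>0$.
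\end{proof}

The expanding truncations of stochastic approximation \cite{CZ} remove the restriction on the starting index.

\begin{corollary}\label{restart}
Suppose that the parameters succeed for $A$. Run \eqref{alg} from any $x_1\in E$, with a counter $k$ initially equal to $1$. Whenever the computed $x_{n+1}$ has norm greater than $k$, replace it by $0$ and increase $k$ by $1$. Then only finitely many replacements occur, and $x_n\to x^*$ strongly.
\end{corollary}

\begin{proof}
Take $R=\|x^*\|+1$ and the corresponding $N$. A replacement made when $n\ge N$ and $k\ge4R$ is the last one. So there are finitely many, and a tail of $\{x_n\}$ is a bounded orbit.
\end{proof}

\begin{remark}\label{compare}
Our results contain Theorem \ref{source}. Under \eqref{ap} there is $c>0$ such that, for large $i$,
\[
\lambda\big([n(i),n(i+1)-1]\big)\ge\theta_{n(i+1)}(S_i-1)\ge c .
\]
This gives \eqref{H}. A late interval of mass at most $1$ meets at most $2+1/c$ of these blocks, so (C$_2$) holds too. Next, let $r=2$ and $\alpha_n\le\gamma\theta_n$. Then $\alpha_n\le\gamma$, and \eqref{crude} gives $d_n\le C\gamma\lambda_n$ on $B_{5R}$. For small $\gamma$ the proof of Theorem \ref{bounded} therefore works with $N=1$.
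\end{remark}

\begin{remark}
Conditions \eqref{ap} force $\theta_{n(i+1)}/\theta_{n(i)}\to1$, and hence $\log(1/\theta_{n(i)})=o(\lambda([1,n(i)]))$. So the parameters of Corollary \ref{power} with $a+b=1$ are never acceptably paired. On the other hand, those with $b<a$ and $a+b<1$ are acceptably paired (see \cite{Br74,Ko}), and they fail for some $A\in\M_0$ when $p>2$ and $b\ge a/(p-1)$. The extension to $p>2$ suggested in \cite[Remark 5]{B} thus requires a different condition on the parameters.
\end{remark}

\section{Applications}

\subsection{Application to Hammerstein integral equations}
The equation $u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=0$ has the operator form $u+KFu=0$. We use the product space formulation found in \cite{CI,B}.

\begin{theorem}
Let $X=L_p$, $1<p<\infty$. Let $F:X\to X^*$ and $K:X^*\to X$ be bounded and maximal monotone, and suppose that $u+KFu=0$ has a solution. On $E=X\times X^*$, with norm $(\|u\|^2+\|v\|^2)^{1/2}$, put $A(u,v)=(Fu-v,Kv+u)$. Assume \eqref{H} and one of the following:
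\begin{itemize}
\item[(a)] \eqref{C} holds with $s=\min\{p,q\}$;
\item[(b)] $\frac43<p<4$, the maps $F$ and $K$ are Lipschitz on bounded sets, $\{\alpha_n\}$ is nonincreasing, and {\rm(C$_2$)} holds.
\end{itemize}
Then, from any initial point, the sequence of Corollary \ref{restart} converges strongly to $(u^*,Fu^*)$, where $u^*$ is the solution that minimizes $\|u\|^2+\|Fu\|^2$.
\end{theorem}

\begin{proof}
The space $E$ is smooth and uniformly convex, and its function $D$ is the sum of those of $X$ and $X^*$. So $E$ is $r$-convex with $r=\max\{p,q\}$. The map $A$ is monotone, bounded and norm-to-weak continuous, and its zeros are the pairs $(u,Fu)$ with $u+KFu=0$. Apply Theorem \ref{main} in case (a), and Theorem \ref{holder} with $\nu=1$ and $r<4$ in case (b).
\end{proof}

\subsection{Application to convex optimization}
For gradients the sharp exponent can exceed $2$.

\begin{theorem}
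Let $E$ be $r$-convex, $0<\nu\le1$, $r>1+\nu$ and $\kappa=r/(r-1-\nu)$. Let $f:E\to\mathbb R$ be convex and differentiable with $\nabla f\in\M_\nu$. If $\{\alpha_n\}$ is nonincreasing and \eqref{H} and {\rm(C$_\kappa$)} hold, then the parameters succeed for $\nabla f$.

In $L_p(0,1)$, with $r=\max\{2,p\}$, the parameters $\alpha_n=(n+1)^{-a}$, $\theta_n=(n+1)^{-b}$, $a,b>0$, succeed for all such $f$ if and only if $a+b\le1$ and $b<(\kappa-1)a$.
\end{theorem}

\begin{proof}
By convexity, $\ip{x_j-x_{j+1}}{\nabla f(x_{j+1})}\le f(x_j)-f(x_{j+1})$. So on $B_R$, by \eqref{crude},
\begin{align*}
d_j&=\ip{x_j-x_{j+1}}{\alpha_j\nabla f(x_j)+\lambda_ju_j}\\
&\le\alpha_j\big(f(x_j)-f(x_{j+1})\big)+C\alpha_j\|x_{j+1}-x_j\|^{1+\nu}+C\lambda_j\alpha_j^\beta .
\end{align*}
The middle term is at most $C\alpha_jd_j^{(1+\nu)/r}\le\frac12d_j+C'\alpha_j^\kappa$. The first terms, summed over $[m,n]$, give at most $\alpha_m(f(x_m)-\min f)\le C\alpha_m$. Since $\alpha_n\to0$, property (P) follows, and Theorem \ref{conv} applies. The necessity statement follows from Examples \ref{exH} and \ref{exosc}.
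\end{proof}

\section{Illustrations of sharpness}\label{sharp}

In this section $E=L_p(0,1)$ and $r=\max\{2,p\}$. Three of the four examples are built in dimension at most two and transferred to $E$ by the next lemma.

\begin{lemma}
Let $X$ be $\mathbb R$, $\ell_2^2$ or $\ell_p^2$, and let $0<\nu\le1$. If the parameters fail for a map $B:X\to X^*$ of class $\M_\nu$, then they fail for a map $A:E\to E^*$ of class $\M_\nu$. If $B$ is the gradient of a convex function, then so is $A$.
\end{lemma}

\begin{proof}
There is a linear isometry $\iota:X^*\to L_q(0,1)$. For $\ell_2^2$ use the span of $\cos2\pi t$ and $\sin2\pi t$, and in the other cases use disjointly supported functions. Let $Q=\iota^*:E\to X$ and $A=\iota BQ$. This map is monotone and $\nu$-H\"older on bounded sets, and $A=\nabla(g\circ Q)$ if $B=\nabla g$.

Put $U=J^{-1}\iota J_X$. Then $\|QU\xi\|\le\|U\xi\|=\|\xi\|$ and $\ip{QU\xi}{J_X\xi}=\|\xi\|^2$, so $QU\xi=\xi$ by strict convexity of $X$. Hence $U$ carries bounded orbits of $B$ to bounded orbits of $A$. Let $\xi^*$ be the zero of $B$ of least norm. Then $U\xi^*$ is a zero of $A$, and $\|U\xi^*\|\le\|Qz\|\le\|z\|$ for every zero $z$ of $A$. So $x^*=U\xi^*$, and $U\xi_n\to x^*$ would imply $\xi_n\to\xi^*$.
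\end{proof}

\begin{example}[\textbf{Necessity of (H)}]\label{exH}
If $\sum\lambda_n<\infty$, take $B=0$ on $\mathbb R$ and $\xi_1=1$. Then $\xi_n=\prod_{j<n}(1-\lambda_j)$ does not tend to $0$.

If $\sum\lambda_n=\infty$ and $\theta:=\inf\theta_n>0$, take $B\xi=\tanh(\xi-1)$ and $\xi_1=0$. Since $|\xi_{n+1}|\le(1-\lambda_n)|\xi_n|+\lambda_n/\theta$, the orbit is bounded. If it tended to the zero $1$, we would have $\xi_{n+1}-\xi_n\le-\theta\alpha_n/2$ for large $n$, contradicting $\sum\alpha_n=\infty$.

Both maps are Lipschitz gradients of convex functions, so they lie in every class $\M_\nu$.
\end{example}

\begin{example}[\textbf{Necessity of (C$_s$) for bounded maps}]\label{exC}
Let $s=\min\{2,q\}$, and suppose that \eqref{H} holds but \eqref{C} does not. We construct $A\in\M_0$ for which the parameters fail. As in the lower bounds of Nemirovski and Yudin \cite{NY}, the map produces a new direction at every step. Some care is needed to make it single-valued.

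Let $g_k\in L_q$ be the Rademacher functions if $p\le2$, and normalized indicators of disjoint intervals if $p>2$. In both cases $\|g_k\|=1$ and $g_k\to0$ weakly. The norm of a finite sum $u=\sum a_kg_k$ does not depend on the signs of the $a_k$, and
\begin{equation}\label{lower}
\|u\|^s\ge\sum_k|a_k|^s .
\end{equation}
Moreover, $\frac12\|u\|^2$ is even and strictly convex in each $a_k$. So its partial derivative $\ip{J^{-1}u}{g_k}$ has the sign of $a_k$, and vanishes when $a_k=0$.

\emph{Step 1: the directions.} Put $w_1=0$ and $w_{n+1}=(1-\lambda_n)w_n+\alpha_nv_n$, where $v_n=g_n$ if $\|w_n\|\le1$ and $v_n=\theta_ng_n$ otherwise. In the second case $\|w_{n+1}\|\le\|w_n\|$, so $\|w_n\|\le2$ for all $n$.

We claim that $w_n\not\to0$. Otherwise $v_n=g_n$ and $\lambda_n\le\frac12$ for large $n$. Let $m$ be large and $\lambda([m,n])\le1$. For $m\le j\le n$, the coefficient of $g_j$ in $w_{n+1}$ is $\alpha_j\prod_{i=j+1}^n(1-\lambda_i)\ge e^{-2}\alpha_j$. By \eqref{lower}, $\sum_{j=m}^n\alpha_j^s\le e^{2s}\|w_{n+1}\|^s$. This gives \eqref{C}, a contradiction.

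\emph{Step 2: the orbit.} Let $P_n=\prod_{j<n}(1-\lambda_j)$, which tends to $0$. We choose positive numbers $\delta_n,\eta_n,\varepsilon_n$ recursively. Put
\[
\delta_n=2^{-n}\min\{\lambda_n,\varepsilon_1,\dots,\varepsilon_{n-1}\},\qquad
\tilde u_n=P_n\sum_{k\le n}\delta_kg_k-w_n .
\]
For $k<n$, the coefficient of $g_k$ in $w_n$ is at least $\lambda_kP_n$. So the coefficient of $g_k$ in $\tilde u_n$ is positive for $k=n$ and nonpositive for $k\ne n$. Define $\eta_n=\frac14\ip{J^{-1}\tilde u_n}{v_n}\in(0,1)$. Choose $\varepsilon_n>0$ so that $\|u-\tilde u_n\|\le\varepsilon_n$ implies $\|J^{-1}u-J^{-1}\tilde u_n\|\le\eta_n$.

Now let $u_n=P_n\sum_{k\ge1}\delta_kg_k-w_n$ and $x_n=J^{-1}u_n$. Since $\|u_n-\tilde u_n\|\le\varepsilon_n$,
\begin{equation}\label{gap}
\ip{x_n}{v_n}\ge3\eta_n,\qquad\ip{x_n}{v_k}\le\eta_n\quad(k\ne n).
\end{equation}
Also $u_{n+1}=(1-\lambda_n)u_n-\alpha_nv_n$, $\|x_n\|\le3$ and $x_n\not\to0$. It remains to find $A\in\M_0$ with $A0=0$ and $Ax_n=v_n$.

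\emph{Step 3: the map.} The set $\Sigma=\{t\in[0,1]^{\mathbb N}:\sum t_k\le1\}$ is convex, and compact in the product topology. Put
\[
\Phi(x,t)=\sum_kt_k\ip{x}{v_k}-\sum_k\eta_kt_k^2,\qquad f(x)=\max_{t\in\Sigma}\Phi(x,t).
\]
The first sum is continuous on $E\times\Sigma$, because $\|v_k\|\le1$ and $v_k\to0$ weakly. The second is finite, lower semicontinuous and strictly convex. So the maximum is attained at a unique point $t(x)$, and $f$ is convex and $1$-Lipschitz.

Define $Ax=\sum_kt_k(x)v_k$. This is a subgradient of $f$ at $x$, so $A$ is monotone. Clearly $\|Ax\|\le1$ and $A0=0$. If $y_i\to x$, then every cluster point $t$ of $t(y_i)$ satisfies $\Phi(x,t)\ge\lim f(y_i)=f(x)$. Thus $t(y_i)\to t(x)$, and $Ay_i\to Ax$ weakly. So $A$ is maximal monotone.

Finally, by \eqref{gap} and $t_n^2\ge2t_n-1$,
\[
\Phi(x_n,t)\le t_n\big(\ip{x_n}{v_n}-3\eta_n\big)+2\eta_n\le\ip{x_n}{v_n}-\eta_n\qquad(t\in\Sigma).
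\]
Equality holds at the $n$th unit vector, so $Ax_n=v_n$.
\end{example}

\begin{example}[\textbf{Rotation}]\label{exrot}
Suppose that $\alpha_n\to0$ and $\theta_n\le M\alpha_n$ for some $M$. On $\ell_2^2=\mathbb C$, let $B\xi=i\sqrt{2M}\,\xi+\xi-\Pi\xi$, where $\Pi$ is the projection onto the closed unit disc. This map is Lipschitz and monotone, and $B0=0$. The orbit from $\xi_1=1$ satisfies
\[
\xi_{n+1}=\Big(1-\lambda_n-\alpha_n\big(1-|\xi_n|^{-1}\big)_+-i\sqrt{2M}\,\alpha_n\Big)\xi_n .
\]
The factors are bounded and nonzero. If $|\xi_n|\le1$, the factor has squared modulus at least $1-2\lambda_n+2M\alpha_n^2\ge1$. If $|\xi_n|\ge2$ and $n$ is large, it has squared modulus at most $(1-\alpha_n/2)^2+2M\alpha_n^2\le1$. So the orbit is bounded and does not tend to $0$.
\end{example}

\begin{example}[\textbf{Drift caused by oscillation}]\label{exosc}
Let $0<\nu\le1$, $r>1+\nu$ and $\kappa=r/(r-1-\nu)$. Suppose that
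\[
\alpha_n\to0,\qquad\alpha_{n+1}/\alpha_n\to1,\qquad\theta_n\le M\alpha_n^{\kappa-1}.
\]
We construct a convex function on $\ell_r^2$ whose gradient lies in $\M_\nu$ and for which the parameters fail. The iterates oscillate across a segment of minimizers, and this pushes them along the segment, away from $0$. Such a drift is known for Euclidean gradient descent \cite{MKWY,ALP}. Here we balance it against the regularization.

\emph{Step 1: the map.} Write $[t]^c=|t|^c\operatorname{sgn}t$ and $\chi(t)=\min\{1,(t-2)_+\}$. For $(\xi,\zeta)\in\ell_r^2$, put $\varrho=(|\xi+1|^{1+\nu}+|\zeta|^{1+\nu})^{1/(1+\nu)}$ and
\[
g(\xi,\zeta)=\int_0^{\varrho}\min\{1,t^\nu\}\,dt+\int_0^\xi(\chi(t)-1)\,dt .
\]
This function is convex, and
\[
\nabla g(\xi,\zeta)=\frac{([\xi+1]^\nu,[\zeta]^\nu)}{\max\{1,\varrho\}^\nu}+(\chi(\xi)-1,0).
\]
The gradient has bounded range, is $\nu$-H\"older on bounded sets, and vanishes at $0$. We take $B=L\nabla g$, with $L>0$ chosen below.

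\emph{Step 2: dual coordinates.} Write $J(\xi,\zeta)=(a,b)$, so that $(\xi,\zeta)=\omega\,([a]^\beta,[b]^\beta)$ with $\omega=\|(a,b)\|_{1+\beta}^{1-\beta}$. On the rectangle $S=\{1\le a\le4,\ |b|\le1\}$ we have
\[
\omega\ge1,\qquad a\le\xi\le5,\qquad|b|^\beta\le|\zeta|\le5,\qquad2\le\varrho\le11 .
\]
Let $\mu=\nu\beta\in(0,1)$, $V=(\omega/\varrho)^\nu$ and $W=1-((\xi+1)/\varrho)^\nu$. The function $V$ is continuous and positive near $S$. On $S$,
\begin{equation}\label{W}
1\ge W=1-\Big(1-\frac{|\zeta|^{1+\nu}}{\varrho^{1+\nu}}\Big)^{\nu/(1+\nu)}\ge c\,|b|^{\beta(1+\nu)}
\end{equation}
for some $c>0$. For $(a_n,b_n)\in S$, the algorithm reads
\begin{align*}
a_{n+1}&=a_n+\alpha_n\big(LW_n-L\chi(\xi_n)-\theta_na_n\big),\\
b_{n+1}&=(1-\lambda_n)b_n-L\alpha_nV_n[b_n]^\mu,
\end{align*}
where the subscript $n$ denotes evaluation at $(a_n,b_n)$. Put $\tau_n=(L\alpha_nV_n)^{1/(1-\mu)}$ and $y_n=|b_n|/\tau_n$. If $n$ is large and $y_n\le1$, then
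\begin{equation}\label{y}
y_{n+1}=\frac{\tau_n}{\tau_{n+1}}\big(\Gamma(y_n)+\lambda_ny_n\big),\qquad\Gamma(y):=y^\mu-y .
\end{equation}
The function $\Gamma$ is concave, and $0<\Gamma<1-\mu$ on $(0,1)$. Choose $y_-\in(0,1-\mu)$ so small that $\Gamma(y_-)>y_-$ and $\Gamma(1-\mu)>y_-$. Then $\Gamma$ maps $Y=[y_-,1-\mu]$ into the interior of $Y$.

\emph{Step 3: trapping.} Let $S_n$ be the set of points $(a_n,b_n)\in S$ for which $y_n\in Y$. Since $\beta(1+\nu)/(1-\mu)=\kappa-1$, inequality \eqref{W} gives $W\ge c'(L\alpha_n)^{\kappa-1}$ on $S_n$, with $c'>0$ independent of $L$ and $n$. Fix $L$ with $c'L^\kappa\ge4M$. Then $LW\ge4\theta_n$ on $S_n$. For large $n$ the set $S_n$ is nonempty, by the intermediate value theorem in the variable $b$.

We claim that for large $n$ the $n$th step maps $S_n$ into $S_{n+1}$. Uniformly on $S_n$, the quantities $b_n$, $\xi_n-a_n$ and the length of the step tend to $0$. Hence $\tau_n/\tau_{n+1}\to1$ uniformly. For large $n$ it follows that $|b_{n+1}|\le1$ and, by \eqref{y}, that $y_{n+1}\in Y$. If $a_n\le\frac32$, then $\chi(\xi_n)=0$, so $a_{n+1}\ge a_n$. If $a_n\ge3$, then $\chi(\xi_n)=1\ge W_n$, so $a_{n+1}\le a_n$. Since the step is short, $a_{n+1}\in[1,4]$ in every case. This proves the claim.

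An orbit started in $S_m$, with $m$ large, is therefore bounded and has norm at least $1$ at every index. It does not converge to $0$, the zero of least norm. Finally, $BJ^{-1}$ is continuous with bounded range. So each map $u\mapsto(1-\lambda_n)u-\alpha_nBJ^{-1}u$ is onto, by Brouwer's fixed point theorem, and the orbit extends backwards to the index $1$. Thus the parameters fail for $B$.
\end{example}

\end{document}
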